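\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openproblem}{Open Problem}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\BF}{\textsc{BudgetFlipper}}
\newcommand{\eps}{\varepsilon}
\newcommand{\YES}{\mathit{YES}}
\newcommand{\NO}{\mathit{NO}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\high}{\mathrm{high}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{0.5em}{1.5ex}\medskip}

\title{Tight Bounds for Deciding the Bias of a Coin\\
       with $k$-Wise Independent Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $q \in (0,1)$, let $\delta \in (0,1/8]$, and consider a coin whose
probability $p \neq q$ of heads is unknown. Write $\eps = |p-q|$. If the
flips are mutually independent, then
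$O((\log\log(1/\eps) + \log(1/\delta))/\eps^2)$ expected flips are known
to suffice for comparing $p$ with $q$, with error probability at most
$\delta$. We determine the cost of being correct whenever the flips are
$k$-wise independent, for every $k \geq 2$. Let $r = \lfloor k/2 \rfloor$
and $d = \lceil \log(1/\eps) \rceil$. Up to a factor that depends only on
$q$, a bound of $f_d/\eps^2$ expected flips can be achieved if and only
if $\sum_d (1+f_d/r)^{-r} \leq \delta$. The upper bound holds on all
$4$-wise independent coins, and the lower bound holds even on coins whose
flips are mutually independent. For fixed $k$ and $\delta$, the factor
$\log\log(1/\eps)$ thus becomes $(\log(1/\eps))^{1/r+o(1)}$. We also
construct, for every $p \in (0,1)$, a $3$-wise independent coin on which
every algorithm that is correct for independent flips makes infinitely
many flips in expectation.
\end{abstract}

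\section{Introduction}
Fix a real number $q \in (0,1)$. A \emph{coin with bias} $p \in (0,1)$ is
an infinite sequence $X_1,X_2,\ldots$ of random bits, called flips, each
of which equals $1$ (heads) with probability $p$. The coin is
\emph{$k$-wise independent} if any $k$ of its flips are mutually
independent. It is \emph{independent} if all of them are; we regard this
as the case $k=\infty$. We would like to answer $\YES$ if $p<q$ and $\NO$
if $p>q$, and to err with probability at most $\delta$.

Suppose first that the gap $\eps = |p-q| > 0$ is known. Then very little
independence is needed:
\begin{itemize}
\item Count the number $H$ of heads among the first
      $n = \lceil 1/(4\delta\eps^2) \rceil$ flips.
\item Answer $\YES$ if $H < qn$, and $\NO$ otherwise.
\end{itemize}
If the coin is pairwise independent, Chebyshev's inequality bounds the
probability of a wrong answer by
\[ \Pr ( |H - pn| \geq \eps n ) \leq \frac{1}{4n\eps^2} \leq \delta .
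\]
For constant $\delta$, pairwise independence therefore gives the same
$O(1/\eps^2)$ bound as full independence. For small $\delta$, Schmidt,
Siegel, and Srinivasan~\cite{sss} show that $O(\log(1/\delta))$-wise
independence recovers the Chernoff--Hoeffding bound, and Bun and
Steinke~\cite{bs} show that this much is needed. See Benjamini,
Gurel-Gurevich, and Peled~\cite{bgp} for more on functions of a fixed
number of $k$-wise independent bits.

Now suppose that $\eps$ is unknown. For independent coins, Schultz Xavier
da Silveira and Smid~\cite{ss} give an algorithm that makes
\begin{equation}  \label{eqSS}
  O \left( \frac{\log\log(1/\eps) + \log(1/\delta)}{\eps^2} \right)
\end{equation}
flips in expectation. They ask whether the term $\log\log(1/\eps)$ can be
dropped. It cannot, by a theorem of Farrell~\cite{f}; Chen and
Li~\cite{cl} and Agrawal, Ram, and Ramdas~\cite{arr} show that it is
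needed at almost all scales of $\eps$. What may still be improved is the
hypothesis. Given the example above, one could hope that a constant
amount of independence is enough for (\ref{eqSS}) when $\delta$ is
constant. We show that it is not, and we find the bound that takes the
place of (\ref{eqSS}) for each $k$.

To be precise, an algorithm reads $X_1,X_2,\ldots$ in this order, may use
randomness of its own, and may terminate at any time with an answer. Let
$Z$ be the number of flips that it reads, with $Z=\infty$ if it does not
terminate. The algorithm is \emph{$(k,\delta)$-correct} if, on every
$k$-wise independent coin with bias $p \neq q$, it gives the right answer
with probability at least $1-\delta$. Following~\cite{ss}, the
\emph{difficulty} of a coin is
\[ d = \lceil \log (1/|p-q|) \rceil ,
\]
with logarithms in base $2$, so that $2^{-d} \leq \eps < 2^{1-d}$. For
finite $k \geq 2$, we write
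\[ r = \lfloor k/2 \rfloor
   \qquad \mbox{and} \qquad
   \psi_r(x) = ( 1 + x/r )^{-r} .
\]

Here is a natural plan for a lower bound. The moment method allows a
$k$-wise independent coin with bias $q$ to imitate, with probability
roughly $\psi_r(n\eps^2)$, the first $n$ flips of an independent coin
with bias $q+\eps$. An algorithm that is fast on the latter coin is then
tricked into answering. One such trick, however, says nothing about the
cost of not knowing $\eps$. We need a single coin that plays the trick
for every difficulty, so that the probabilities add up. Choosing at
random among $D$ such coins does not help, because it divides each
probability by $D$. Running them one after the other does not help
either, because every imitation has to start at the first flip.

Instead, we mix all the imitations at full weight and then cancel the
correlations that they create. The correlations among at most $r$ flips
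are small enough to be cancelled all at once. Those among more than $r$
flips are cancelled by one auxiliary sequence per imitation, and these
sequences are interleaved at random. They do not interfere with each
other, because a set of at most $2r+1$ flips cannot take more than $r$
flips from each of two sequences.

For $k \geq 2$ and $\delta \in (0,1/8]$, this leads to the following
results. Constant factors in the first three depend only on $q$, unless
$k$ and $\delta$ are said to be fixed.
\begin{enumerate}
\item If a $(k,\delta)$-correct algorithm makes at most $f_d \cdot 4^d$
      expected flips on \emph{independent} coins of difficulty $d$, then
      \[ \sum_d \psi_r(K f_d) \leq \delta ,
      \]
      where $K$ is a constant and the sum is over the difficulties that
      occur (Theorem~\ref{thmLB}).
\item Conversely, if $\sum_d \psi_r(f_d) \leq \delta$, then the algorithm
      of~\cite{ss}, with other sample sizes, is $(k,\delta)$-correct and
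      makes $O(f_d \cdot 4^d)$ expected flips on every $4$-wise
      independent coin of difficulty $d$ (Theorem~\ref{thmUB}).
\item Hence, for fixed $k$ and $\delta$, the factor $\log\log(1/\eps)$ in
      (\ref{eqSS}) becomes $(\log(1/\eps))^{1/r+o(1)}$. A bound of
      $O(4^d \log(D/\delta))$ for all $d \leq D$, where $D \geq 2$, is
      possible if and only if $k = \Omega(\log(D/\delta))$
      (Corollary~\ref{cor}).
\item For every $p \in (0,1)$, there is one $k$-wise independent coin with
      bias $p$ on which every $(\infty,\delta)$-correct algorithm has
      $\IE(Z^r) = \infty$. In particular, $3$-wise independence does not
      allow any finite bound on the expected number of flips
      (Theorem~\ref{thmTail}).
\end{enumerate}

We know of no earlier bounds of this kind for an unknown gap under
limited independence. The closest construction in spirit is due to
Narayanan~\cite{n}, who separates $3$-wise from $4$-wise independence by
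means of the expected maximum of a random walk. That result concerns one
statistic of the flips, whereas our coin has to deceive every stopping
rule.

\section{The Coin}
\label{secCoin}

We start with two properties of the decreasing function $\psi_r$ that
are used throughout. For all $x \geq 0$,
\begin{equation}  \label{eqPsi}
   e^{-x} \leq \psi_r(x) \leq 1/(1+x) .
\end{equation}
Also, $\psi_r(x)/\psi_r(2x) = (1+x/(r+x))^r \geq 1 + rx/(r+x)$, which
gives
\begin{equation}  \label{eqDouble}
   \psi_r(2x) \leq \tfrac{3}{5} \, \psi_r(x)
   \qquad \mbox{for all } x \geq 2 .
\end{equation}

In this section, $r \geq 1$ is an integer, $k = 2r+1 \leq 3r$, and
$p \in (0,1)$. We set
\[ m = \min \{ p , 1-p \}
   \qquad \mbox{and} \qquad
   c = c(p) = 10^{-7} m^6 .
\]
For an integer $i \geq 1$ and $x \in [0,1]$, let $P_{i,x}$ be the
distribution of a sequence of mutually independent bits, the first $2^i$
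of which have mean $x$ and the rest of which have mean $p$. We are given
numbers $x_i \in [0,1]$ and weights $w_i \geq 0$, for $i \geq 1$, such
that
\begin{equation}  \label{eqW}
   \sum_{i=1}^{\infty} w_i \leq \frac{1}{3}
   \qquad \mbox{and} \qquad
   w_i \leq c^r \, \psi_r(t_i) , \mbox{ where } t_i = 2^i (x_i-p)^2 .
\end{equation}
Our aim is a $k$-wise independent coin with bias $p$ that is a mixture in
which each $P_{i,x_i}$ appears with weight $w_i$.

The main tool is the following consequence of hypercontractivity (see
Theorem~9.22 in O'Donnell~\cite{o}).

\begin{lemma}  \label{lemHyp}
If $Q$ is a real polynomial of degree at most $k$ and $y$ is uniformly
distributed in $\{-1,1\}^n$, then
$\IE ( Q(y)^2 ) \leq 9^k \, ( \IE |Q(y)| )^2$.
\end{lemma}

Below, $S$ always denotes a set of positive integers with
$1 \leq |S| \leq k$. We write $[n] = \{1,\ldots,n\}$ and
$y_S = \prod_{\ell \in S} y_\ell$. A \emph{sign sequence} is a random
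infinite sequence with entries in $\{-1,1\}$. The next lemma combines
Lemma~\ref{lemHyp} with a separating hyperplane. This argument is known;
compare Austrin and H{\aa}stad~\cite{ah} and O'Donnell and
Zhao~\cite{oz}.

\begin{lemma}  \label{lemBall}
If the real numbers $z_S$ satisfy $\sum_S z_S^2 \leq 9^{-k}$, then there
is a sign sequence $Y$ with $\IE(Y_S) = z_S$ for all $S$.
\end{lemma}
\begin{proof}
Fix $n$ and consider only sets $S \subseteq [n]$. Suppose that the vector
$(z_S)$ is not in the convex hull of the vectors $(y_S)$, where
$y \in \{-1,1\}^n$. Then some polynomial $Q(y) = Q_0 + \sum_S Q_S y_S$ is
nonnegative on $\{-1,1\}^n$ and satisfies $Q_0 + \sum_S Q_S z_S < 0$.
Since $\IE|Q(y)| = Q_0$, Lemma~\ref{lemHyp} gives
$\sum_S Q_S^2 \leq 9^k Q_0^2$. By Cauchy--Schwarz,
$|\sum_S Q_S z_S| \leq Q_0$, a contradiction.

So for each $n$, some distribution on $\{-1,1\}^n$ has the required
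moments. Pass to a subsequence along which all finite-dimensional
marginals converge, and apply Kolmogorov's extension theorem to the
limits.
\end{proof}

\subsection{The Mixture}
Let $\chi_S = \prod_{\ell \in S} ((X_\ell - p)/m)$. Every function of $k$
given flips is a linear combination of $1$ and such products. Hence a
sequence of bits is a $k$-wise independent coin with bias $p$ if and only
if $\IE(\chi_S) = 0$ for all $S$. Under $P_{i,x}$, the mean of $\chi_S$
is $((x-p)/m)^{|S|}$ if $S \subseteq [2^i]$, and $0$ otherwise.

To remove the correlations of order exactly $k$, we give each $x_i$ a
counterweight on the other side of $p$. Define
\[ a_i = \frac{x_i-p}{m} , \qquad
   \lambda_i = \max \{ 1 , |a_i| \} , \qquad
   x'_i = p - \frac{m a_i}{\lambda_i} , \qquad
   w'_i = \lambda_i^k w_i .
\]
Then $x'_i \in [0,1]$ and $\lambda_i \leq 1/m$. If $\lambda_i = 1$, then
$w'_i = w_i$. If $\lambda_i > 1$, then $t_i > 2^i m^2$, and
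(\ref{eqPsi}) and (\ref{eqW}) give
$w'_i \leq (c/m^3)^r / (2^i m^2) \leq 10^{-7}/2^i$. Therefore, the
remaining weight satisfies
\[ \rho = 1 - \sum_{i=1}^{\infty} ( w_i + w'_i ) \geq \frac{1}{4} .
\]

For a sign sequence $Y$, let $R(Y)$ be the distribution obtained by first
drawing $Y$ and then, independently for each $\ell$, setting $X_\ell = 1$
with probability $p + m Y_\ell$. Under $R(Y)$, the mean of $\chi_S$ is
$\IE(Y_S)$. Our coin has the distribution
\begin{equation}  \label{eqMix}
   \sum_{i=1}^{\infty} \left( w_i P_{i,x_i} + w'_i P_{i,x'_i} \right)
   + \frac{\rho}{2} \, R ( Y^{\low} )
   + \frac{\rho}{2} \, R ( Y^{\high} ) ,
\end{equation}
for two sign sequences that remain to be chosen. For $1 \leq j \leq k$,
put
\[ b_{i,j} = - \frac{2}{\rho} \, w_i a_i^j
             \left( 1 + (-1)^j \lambda_i^{k-j} \right)
   \qquad \mbox{and} \qquad
   \gamma_S = \sum_{i \, : \, S \subseteq [2^i]} b_{i,|S|} .
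\]
We have $|b_{i,j}| \leq 16 \, m^{-k} w_i |x_i-p|^j$, so these series
converge absolutely. Since $k$ is odd, $b_{i,k} = 0$. The infinite sum in
(\ref{eqMix}) contributes $-\rho \gamma_S/2$ to the mean of $\chi_S$. It
is thus enough to arrange that
\begin{equation}  \label{eqGoal}
   \left( \IE ( Y^{\low}_S ) , \, \IE ( Y^{\high}_S ) \right) =
   \begin{cases}
      ( \gamma_S , 0 ) & \mbox{if $|S| \leq r$,} \\
      ( 0 , \gamma_S ) & \mbox{if $|S| > r$.}
   \end{cases}
\end{equation}

One estimate serves for both sequences. For $j \leq J \leq k$, we have
$t_i^j \leq r^j (1+t_i/r)^J$. Using $\sum_j r^j/j! \leq e^r$ and
$256 e < 700$, we get
\begin{equation}  \label{eqB}
   \sum_{j=1}^{J} b_{i,j}^2 \, \frac{2^{ij}}{j!}
   \leq 256 \, m^{-2k} w_i^2 \sum_{j=1}^{J} \frac{t_i^j}{j!}
   \leq \left( \frac{700}{m^6} \right)^{r} w_i^2
        \left( 1 + \frac{t_i}{r} \right)^{J} .
\end{equation}

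\subsection{The Correlations of Low Order}
Fix $j$ with $1 \leq j \leq r$, and let
$u_i = |b_{i,j}| \, (2^{ij}/j!)^{1/2}$. At most $2^{j \min\{i,i'\}}/j!$
sets of size $j$ lie in both $[2^i]$ and $[2^{i'}]$. Hence
\[ \sum_{|S|=j} \gamma_S^2
   \leq \sum_{i,i'} u_i u_{i'} \, 2^{-j|i-i'|/2}
   \leq 6 \sum_i u_i^2 ,
\]
where we used $u_i u_{i'} \leq (u_i^2+u_{i'}^2)/2$ and
$\sum_{h \in \mathbb{Z}} 2^{-|h|/2} < 6$. We sum over $j$ and apply
(\ref{eqB}) with $J=r$. Since $w_i (1+t_i/r)^r \leq c^r$, this yields
\[ \sum_{|S| \leq r} \gamma_S^2
   \leq 6 \left( \frac{700 \, c}{m^6} \right)^{r} \sum_i w_i
   \leq 2 \left( 7 \cdot 10^{-5} \right)^r
   \leq 729^{-r} \leq 9^{-k} .
\]
Lemma~\ref{lemBall} now provides a sign sequence $Y^{\low}$ as required
in (\ref{eqGoal}).

\subsection{The Correlations of High Order}
The same argument fails for $|S|>r$, because the sum of the squares
$\gamma_S^2$ may be infinite. We therefore treat each $i$ separately.
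Define
\[ \pi_{i,\ell} =
   \begin{cases}
     \frac{1}{7} \left( \ell / 2^i \right)^{1/4}
         & \mbox{if $\ell \leq 2^i$,} \\
     0   & \mbox{otherwise.}
   \end{cases}
\]
For every $\ell$ and every $i$, respectively,
\begin{equation}  \label{eqPi}
   \sum_{i=1}^{\infty} \pi_{i,\ell} \leq \frac{1}{7 (1 - 2^{-1/4})} < 1
   \qquad \mbox{and} \qquad
   \sum_{\ell=1}^{2^i} \pi_{i,\ell}^{-2}
      = 49 \sum_{\ell=1}^{2^i} \sqrt{2^i/\ell} \leq 100 \cdot 2^i .
\end{equation}
For each $i \geq 1$, let
\[ z^{(i)}_S =
   \begin{cases}
     b_{i,|S|} \big/ \prod_{\ell \in S} \pi_{i,\ell}
         & \mbox{if $S \subseteq [2^i]$ and $|S|>r$,} \\
     0   & \mbox{otherwise.}
   \end{cases}
\]
Recall that $b_{i,k}=0$. By (\ref{eqPi}), by (\ref{eqB}) with $J=2r$, and
by (\ref{eqW}),
\[ \sum_S \left( z^{(i)}_S \right)^2
   \leq \sum_{j=r+1}^{2r} b_{i,j}^2 \, \frac{(100 \cdot 2^i)^j}{j!}
   \leq \left( 10^4 \cdot \frac{700 \, c^2}{m^6} \right)^{r}
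   \leq 9^{-k} .
\]
By Lemma~\ref{lemBall}, there is a sign sequence $Y^{(i)}$ with
$\IE ( Y^{(i)}_S ) = z^{(i)}_S$ for all $S$. Let $Y^{(0)}$ consist of
independent uniform signs.

Give each position $\ell$ a random \emph{label} $I_\ell$, which equals
$i \geq 1$ with probability $\pi_{i,\ell}$ and $0$ with the remaining
probability. This is possible by (\ref{eqPi}). We take all labels and all
sequences $Y^{(0)},Y^{(1)},\ldots$ to be mutually independent, and define
\[ Y^{\high}_\ell = Y^{(I_\ell)}_\ell .
\]

Consider a set $S$ and condition on the labels. They split $S$ into parts
$S_i = \{ \ell \in S : I_\ell = i \}$, and the conditional mean of
$Y^{\high}_S$ is the product of the numbers $\IE ( Y^{(i)}_{S_i} )$ over
the nonempty parts. A nonempty part of size at most $r$ contributes the
factor $0$, and so does a nonempty part with label $0$. In particular,
$\IE ( Y^{\high}_S ) = 0$ if $|S| \leq r$.

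Let $|S|>r$. If there are two or more nonempty parts, then one of them
has size at most $r$, because $|S| \leq 2r+1$. So only the labelings that
give all of $S$ the same label $i \geq 1$ contribute, and
\[ \IE ( Y^{\high}_S )
   = \sum_{i=1}^{\infty} z^{(i)}_S \prod_{\ell \in S} \pi_{i,\ell}
   = \sum_{i \, : \, S \subseteq [2^i]} b_{i,|S|}
   = \gamma_S .
\]
This establishes (\ref{eqGoal}), and with it the following theorem.

\begin{theorem}  \label{thmCoin}
Let $r \geq 1$ be an integer, let $p \in (0,1)$, and let
$x_i \in [0,1]$ and $w_i \geq 0$ satisfy (\ref{eqW}) with
$c = c(p) = 10^{-7} \min\{p,1-p\}^6$. There is a $(2r+1)$-wise
independent coin with bias $p$ whose distribution assigns to every event
$A$ a probability of at least $\sum_i w_i P_{i,x_i}(A)$.
\end{theorem}

\section{The Analysis of an Arbitrary Algorithm}
\label{secLB}

From now on, $k \geq 2$ is arbitrary and $r = \lfloor k/2 \rfloor$. Since
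$k \leq 2r+1$, the coins of Theorem~\ref{thmCoin} are $k$-wise
independent. Both lower bounds use the familiar fact that a correct
algorithm rarely terminates when the bias equals $q$.

\begin{lemma}  \label{lemQ}
On a $k$-wise independent coin with bias $q$, a $(k,\delta)$-correct
algorithm terminates with probability at most $2\delta$. This also holds
for $k=\infty$.
\end{lemma}
\begin{proof}
Overwrite each flip with heads, independently with probability
$\eta \in (0,1)$. The new coin is $k$-wise independent and its bias
exceeds $q$. With probability at least $1-n\eta$, its first $n$ flips are
unchanged. On the original coin, the algorithm therefore answers $\YES$
within $n$ flips with probability at most $\delta + n\eta$. Let
$\eta \to 0$ and then $n \to \infty$. For the answer $\NO$, overwrite
with tails.
\end{proof}

\subsection{The Tail of the Number of Coin Flips}
Let $p \in (0,1)$, and for all $i \geq 1$, take
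\[ x_i = q
   \qquad \mbox{and} \qquad
   w_i = \left( c(p) / 2^{i+1} \right)^r .
\]
Since $t_i \leq 2^i$, we have $\psi_r(t_i) \geq 2^{-(i+1)r}$, and
(\ref{eqW}) holds. Consider the coin given by Theorem~\ref{thmCoin} and
any $(\infty,\delta)$-correct algorithm. For an integer $n \geq 1$,
choose $i \geq 1$ with $n \leq 2^i \leq 2n$. Under $P_{i,q}$, the first
$n$ flips are those of an independent coin with bias $q$. By
Lemma~\ref{lemQ}, the event $Z>n$ has probability at least $1-2\delta$
under $P_{i,q}$, and hence at least $(1-2\delta) w_i$ on our coin. This
is our first lower bound.

\begin{theorem}  \label{thmTail}
Let $p,q \in (0,1)$, let $k \geq 2$ be an integer, and let
$r = \lfloor k/2 \rfloor$. There is a $k$-wise independent coin with bias
$p$ on which every $(\infty,\delta)$-correct algorithm with $\delta<1/2$
satisfies
\[ \Pr ( Z > n ) \geq (1-2\delta) \left( \frac{c(p)}{4n} \right)^{r}
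   \qquad \mbox{for all integers } n \geq 1 .
\]
In particular, $\IE(Z^r) = \infty$. For $k \in \{2,3\}$, the expected
number of flips is infinite.
\end{theorem}

\subsection{The Expected Number of Coin Flips on Independent Coins}
Consider a $(k,\delta)$-correct algorithm with $\delta \leq 1/8$. Let
$\mathcal{D}$ be a set of positive integers. For each
$d \in \mathcal{D}$, let $p_d$ be a bias of difficulty $d$, and let
$f_d>0$ be a real number such that $\IE(Z) \leq f_d \cdot 4^d$ on the
independent coin with bias $p_d$. Define
\[ c = c(q) , \qquad
   \alpha = \frac{q(1-q)}{32} , \qquad
   K = \max \left\{ \frac{1040}{c} , \, e^{27/\alpha} \right\} .
\]
We will show that the terms with $f_d \geq r$, and the terms with
$f_d<r$, each contribute at most $\delta/2$ to
$\sum_{d \in \mathcal{D}} \psi_r(K f_d)$.

\paragraph{The terms with $f_d \geq r$.}
For each such $d$, let $i(d)$ be the positive integer with
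\[ 8 f_d \cdot 4^d \leq 2^{i(d)} < 16 f_d \cdot 4^d .
\]
Each $i$ is equal to $i(d)$ for only finitely many $d$. If there is no
such $d$, set $x_i=q$ and $w_i=0$. Otherwise, let $d(i)$ be the largest
one, and set
\[ x_i = p_{d(i)}
   \qquad \mbox{and} \qquad
   w_i = c^r \, \psi_r ( 64 f_{d(i)} ) .
\]
Since $|p_d - q| < 2^{1-d}$, we have $2^i (x_i-q)^2 < 64 f_{d(i)}$. So
the second condition in (\ref{eqW}) holds, with $p=q$. By Markov's
inequality, whenever $w_i>0$, the algorithm terminates within $2^i$ flips
with probability at least $7/8$ under $P_{i,x_i}$.

Suppose that $\sum_i w_i > 1/3$. Decrease the weights so that their sum
is exactly $1/3$. Theorem~\ref{thmCoin} then gives a $k$-wise independent
coin with bias $q$ on which the algorithm terminates with probability at
least $7/24 > 2\delta$, contradicting Lemma~\ref{lemQ}. Thus, the
original weights satisfy (\ref{eqW}), and the same argument shows that
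\begin{equation}  \label{eqSumW}
   \sum_i w_i \leq \frac{8}{7} \cdot 2\delta \leq 3\delta .
\end{equation}

Next we account for the values of $d$ that were passed over. If $i(d)=i$
and $d = d(i)-h$ with $h \geq 1$, then
$f_d \cdot 4^d > 2^i/16 \geq f_{d(i)} \cdot 4^{d(i)}/2$, and so
$f_d \geq 2^h f_{d(i)}$. By (\ref{eqDouble}), this implies
$c^r \psi_r(64 f_d) \leq (3/5)^h w_i$. Together with (\ref{eqSumW}), we
obtain
\[ \sum_{d \, : \, f_d \geq r} c^r \, \psi_r(64 f_d)
   \leq \frac{5}{2} \sum_i w_i \leq 8\delta .
\]
For $f \geq r$, we have
\[ \frac{\psi_r(Kf)}{\psi_r(64f)}
   = \left( \frac{r+64f}{r+Kf} \right)^{r}
   \leq \left( \frac{65}{K} \right)^{r}
   \leq \frac{c^r}{16} .
\]
It follows that
\begin{equation}  \label{eqLarge}
   \sum_{d \, : \, f_d \geq r} \psi_r(K f_d) \leq \frac{\delta}{2} .
\end{equation}

\paragraph{The terms with $f_d < r$.}
Here independent coins are enough. The argument is a version of the
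change of measure used by Chen and Li~\cite{cl}, and we include it to
obtain the exact form that we need. Write $\Pr_x$ for probabilities on
the independent coin with bias $x$. The relative entropy of one flip with
bias $p_d$ with respect to one flip with bias $q$ is at most
\[ \frac{(p_d-q)^2}{q(1-q)} \leq \frac{1}{8\alpha \cdot 4^d} .
\]
Consider the event
\[ W_d = \mbox{``$\alpha \cdot 4^d < Z \leq 4 f_d \cdot 4^d$''.}
\]
By Pinsker's inequality and Lemma~\ref{lemQ}, we have
$\Pr_{p_d}(Z \leq \alpha \cdot 4^d) \leq 2\delta + 1/4 \leq 1/2$. With
Markov's inequality, this gives $\Pr_{p_d}(W_d) \geq 1/4$. In particular,
$W_d$ is nonempty, so the number $y_d = f_d/\alpha$ exceeds $1/4$.

The event $W_d$ is determined by the algorithm's own randomness and the
first $\lfloor 4 f_d \cdot 4^d \rfloor$ flips. The relative entropy of
these flips is at most $y_d/2$. The data processing inequality yields
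$\frac{1}{4} \ln ( 1/\Pr_q(W_d) ) - \ln 2 \leq y_d/2$, that is,
\[ \Pr\nolimits_q(W_d) \geq e^{-2y_d}/16 .
\]

If $W_d$ occurs, then $Z$ is finite, $4^d < Z/\alpha$, and
$1/y_d \leq 4\alpha \cdot 4^d/Z$. In any run of the algorithm, the sum of
$1/y_d$ over all $d$ for which $W_d$ occurs is therefore at most
$16/3 < 6$, and it is $0$ if $Z=\infty$. We take expectations on the
independent coin with bias $q$ and use $e^{-y} \leq 1/y$ and
Lemma~\ref{lemQ}:
\[ \sum_{d \in \mathcal{D}} e^{-3y_d}
   \leq 16 \sum_{d \in \mathcal{D}} \frac{\Pr_q(W_d)}{y_d}
   \leq 16 \cdot 6 \cdot 2\delta = 192 \, \delta .
\]
If $f_d<r$, then $1 + K f_d/r \geq (1+K)^{f_d/r}$ by Bernoulli's
inequality, and thus
\[ \psi_r(K f_d) \leq K^{-f_d} \leq e^{-27 y_d}
   \leq e^{-6} \cdot e^{-3y_d} \leq e^{-3y_d}/384 .
\]
Consequently,
\begin{equation}  \label{eqSmall}
   \sum_{d \, : \, f_d < r} \psi_r(K f_d) \leq \frac{\delta}{2} .
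\end{equation}

Adding (\ref{eqLarge}) and (\ref{eqSmall}) gives our main lower bound.

\begin{theorem}  \label{thmLB}
For every $q \in (0,1)$, there is a constant $K$ with the following
property. Let $k \geq 2$ be an integer, let $r = \lfloor k/2 \rfloor$,
let $\delta \in (0,1/8]$, and consider a $(k,\delta)$-correct algorithm.
Assume that, for each $d$ in a set $\mathcal{D}$, there is an independent
coin of difficulty $d$ on which the algorithm makes at most
$f_d \cdot 4^d$ flips in expectation. Then
\[ \sum_{d \in \mathcal{D}} \left( 1 + \frac{K f_d}{r} \right)^{-r}
   \leq \delta .
\]
\end{theorem}

\section{The Matching Algorithm}
\label{secUB}

Let $\delta \leq 1/8$, and let $f_1,f_2,\ldots$ be numbers in
$(0,\infty]$, not all infinite, such that
$\sum_d \psi_r(f_d) \leq \delta$. Here $\psi_r(\infty)=0$. By
(\ref{eqPsi}), every $f_d$ is at least $\ln 8 > 2$. We smooth the
sequence by setting
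\[ g_i = \min_{j \geq 1} \, 2^{|i-j|} f_j
   \qquad \mbox{and} \qquad
   M_i = g_i \cdot 4^i .
\]
Then $2 \leq g_i \leq f_i$ and $2 M_i \leq M_{i+1} \leq 8 M_i$. The
algorithm below is that of~\cite{ss}; only the number of flips in each
iteration is different.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{Algorithm} $\BF(q,f)$

\medskip
\textbf{for} $i = 1,2,3,\ldots$ \textbf{do} \\
\hspace*{2em} read the next $n_i = \lceil 16 M_i \rceil$ flips; \\
\hspace*{2em} let $H_i$ be the number of heads among them; \\
\hspace*{2em} \textbf{if} $H_i/n_i \leq q - 2^{-i}$
              \textbf{then} stop with answer $\YES$; \\
\hspace*{2em} \textbf{if} $H_i/n_i \geq q + 2^{-i}$
              \textbf{then} stop with answer $\NO$ \\
\textbf{endfor}
\end{minipage}}
\end{center}

The positions of the flips in iteration $i$ are fixed in advance. Thus
$H_i$ is defined whether or not this iteration is reached, and we never
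have to condition on earlier iterations. In place of the
Chernoff--Hoeffding bound, we use the following form of the standard
moment bound (compare~\cite{sss}).

\begin{lemma}  \label{lemTail}
Let $s \geq 1$ be an integer, and let $H$ be the number of heads among
$n$ fixed flips of a $2s$-wise independent coin with bias $p$. For every
$a>0$,
\[ \Pr ( |H - pn| \geq a n ) \leq \sqrt{2} \, \psi_s(n a^2) .
\]
\end{lemma}
\begin{proof}
Let $U = (H-pn)/\sqrt{n}$. Since $(1+U^2/s)^s$ is a polynomial of degree
$2s$ in the flips, its mean is the same as for an independent coin. For
an independent coin, Hoeffding's lemma gives
$\IE(e^{\lambda U}) \leq e^{\lambda^2/8}$ for all real $\lambda$. If $G$
is a standard normal variable independent of $U$, then
\[ \IE \left( (1+U^2/s)^s \right) \leq \IE \left( e^{U^2} \right)
   = \IE \left( e^{\sqrt{2} \, G U} \right)
   \leq \IE \left( e^{G^2/4} \right) = \sqrt{2} .
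\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The Success Probability}
Consider a $k$-wise independent coin with bias $p \neq q$. A wrong answer
in iteration $i$ forces $|H_i - p n_i| \geq n_i/2^i$. By
Lemma~\ref{lemTail} and (\ref{eqDouble}), the probability of a wrong
answer is at most
\begin{align*}
   \sqrt{2} \sum_i \psi_r(16 g_i)
   & \leq \sqrt{2} \, (3/5)^4 \sum_i \sum_j (3/5)^{|i-j|} \, \psi_r(f_j) \\
   & \leq \sqrt{2} \, (3/5)^4 \cdot 4\delta < \delta .
\end{align*}

It remains to check termination. Let the coin have difficulty $d$, and
let $i \geq d+1$. If iteration $i+1$ is reached, then
$|H_i - q n_i| < n_i/2^i$, and hence $|H_i - p n_i| \geq n_i/2^{d+1}$.
On a $2s$-wise independent coin, Lemma~\ref{lemTail} and the bound
$\psi_s(x) \leq (s/x)^s$ give
\begin{equation}  \label{eqReach}
   \Pr ( \mbox{iteration $i+1$ is reached} )
   \leq \sqrt{2} \left( \frac{s \cdot 4^{d-1}}{M_i} \right)^{s} .
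\end{equation}
Taking $s=1$ shows that the algorithm terminates with probability one.
It is therefore $(k,\delta)$-correct.

\subsection{The Total Number of Coin Flips}
Since $n_i \leq 17 M_i$, the first $i$ iterations use at most $34 M_i$
flips, and $n_{i+1} \leq 136 M_i$. On a $4$-wise independent coin of
difficulty $d$, we apply (\ref{eqReach}) with $s=2$ and use
$M_d \geq 2 \cdot 4^d$:
\begin{align*}
   \IE(Z)
   & \leq 34 M_{d+1} + \sum_{i=d+1}^{\infty} 136 M_i \cdot
          \frac{16^d}{M_i^2} \\
   & \leq 272 M_d + \frac{136 \cdot 16^d}{M_d} \\
   & \leq 306 M_d \leq 306 f_d \cdot 4^d .
\end{align*}

For the tail of $Z$ on a $k$-wise independent coin, let
$n \geq 34 M_{d+1}$, and let $i$ be the largest index with
$34 M_i \leq n$. Then $M_i > n/272$, and $Z>n$ implies that iteration
$i+1$ is reached. By (\ref{eqReach}) with $s=r$, we get
$\Pr(Z>n) = O(n^{-r})$, so the exponent in Theorem~\ref{thmTail} is
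optimal. We collect these facts in a theorem.

\begin{theorem}  \label{thmUB}
Let $q \in (0,1)$ and $\delta \in (0,1/8]$, let $k \geq 2$ be an integer,
and let $r = \lfloor k/2 \rfloor$. Let $f_1,f_2,\ldots \in (0,\infty]$,
not all infinite, satisfy $\sum_d (1+f_d/r)^{-r} \leq \delta$. Then:
\begin{enumerate}
\item Algorithm $\BF(q,f)$ is $(k,\delta)$-correct.
\item On every $4$-wise independent coin of difficulty $d$, it makes at
      most $306 f_d \cdot 4^d$ flips in expectation.
\item On every $k$-wise independent coin with bias $p \neq q$, it
      satisfies $\Pr(Z>n) = O(n^{-r})$ as $n \to \infty$.
\end{enumerate}
\end{theorem}

We finish by applying Theorems~\ref{thmLB} and~\ref{thmUB} to two kinds
of bounds. First, let $f_d = A \, ( d \log^a (d+1) )^{1/r}$, where $A>0$
and $a \geq 0$. If $a \leq 1$, then $\sum_d \psi_r(K f_d)$ diverges for
every $A$. If $a>1$, then $\sum_d \psi_r(f_d) \leq \delta$ for large $A$.

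Second, suppose that we want one factor $F$ for all difficulties
$d \leq D$, where $D \geq 2$. Let $F^* = r ( (D/\delta)^{1/r} - 1 )$, so
that $\psi_r(F^*) = \delta/D$. Theorem~\ref{thmUB}, with $f_d = F^*$ for
$d \leq D$ and $f_d=\infty$ for $d>D$, achieves $F = 306 F^*$.
Conversely, all of the difficulties $2,\ldots,D$ occur, whatever the
value of $q$. So Theorem~\ref{thmLB} gives
$(D-1) \, \psi_r(KF) \leq \delta$. By (\ref{eqPsi}), $KF \geq 2$, and then
(\ref{eqDouble}) gives $\psi_r(4KF) \leq \delta/D$, that is,
$F \geq F^*/(4K)$. Finally, $F^*/\ln(D/\delta) = (e^x-1)/x$ for
$x = \ln(D/\delta)/r$, and this ratio is bounded exactly when $x$ is.

\begin{corollary}  \label{cor}
Fix $q \in (0,1)$. Let $\delta \in (0,1/8]$, let $k \geq 2$ be an integer,
and let $r = \lfloor k/2 \rfloor$. The following statements hold whether
the expected number of flips is measured on independent coins only or on
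all $4$-wise independent coins.
\begin{enumerate}
\item For fixed $k$, $\delta$, and $a \geq 0$, there is a
      $(k,\delta)$-correct algorithm that makes
      \[ O \left( \frac{ \left( \log(1/\eps) \cdot
                  (\log\log(1/\eps))^a \right)^{1/r} }{\eps^2} \right)
      \]
      expected flips as $\eps \to 0$ if and only if $a>1$.
\item For an integer $D \geq 2$, the infimum of all $F$ such that some
      $(k,\delta)$-correct algorithm makes at most $F \cdot 4^d$ expected
      flips for every difficulty $d \leq D$ is
      \[ \Theta \left( r \left( (D/\delta)^{1/r} - 1 \right) \right) ,
      \]
      with constants that depend only on $q$. This is
      $O(\log(D/\delta))$ if and only if $k = \Omega(\log(D/\delta))$.
\end{enumerate}
\end{corollary}

\begin{openproblem}
All imitations in Theorem~\ref{thmCoin} start at the first flip, so the
construction does not give a stationary sequence. Does
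Theorem~\ref{thmLB} remain true for algorithms that have to be correct
only on stationary $k$-wise independent coins?
\end{openproblem}

\begin{thebibliography}{99}

\bibitem{arr}
S.~Agrawal, A.~Ram, and A.~Ramdas.
\newblock On stopping times of power-one sequential tests: Tight lower and
  upper bounds.
\newblock arXiv:2504.19952, 2025.

\bibitem{ah}
P.~Austrin and J.~H{\aa}stad.
\newblock Randomly supported independence and resistance.
\newblock {\em SIAM Journal on Computing}, 40:1--27, 2011.

\bibitem{bgp}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled.
\newblock On $k$-wise independent distributions and Boolean functions.
\newblock arXiv:1201.3261, 2012.

\bibitem{bs}
M.~Bun and T.~Steinke.
\newblock Weighted polynomial approximations: Limits for learning and
  pseudorandomness.
\newblock In {\em Proceedings of APPROX/RANDOM}, 2015.

\bibitem{cl}
L.~Chen and J.~Li.
\newblock On the optimal sample complexity for best arm identification.
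\newblock arXiv:1511.03774, 2015.

\bibitem{f}
R.~H. Farrell.
\newblock Asymptotic behavior of expected sample size in certain one sided
  tests.
\newblock {\em Annals of Mathematical Statistics}, 35:36--72, 1964.

\bibitem{n}
S.~Narayanan.
\newblock Three-wise independent random walks can be slightly unbounded.
\newblock {\em Random Structures \& Algorithms}, 61, 2022.

\bibitem{o}
R.~O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem{oz}
R.~O'Donnell and Y.~Zhao.
\newblock On closeness to $k$-wise uniformity.
\newblock In {\em Proceedings of APPROX/RANDOM}, 2018.

\bibitem{sss}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
\newblock Chernoff--Hoeffding bounds for applications with limited
  independence.
\newblock {\em SIAM Journal on Discrete Mathematics}, 8:223--250, 1995.

\bibitem{ss}
L.~F. Schultz Xavier da Silveira and M.~Smid.
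\newblock An instance-based algorithm for deciding the bias of a coin.
\newblock arXiv:2011.05502, 2020.

\end{thebibliography}

\end{document}
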